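# Semi-supervised linear regression: the exact efficiency bound under Gaussian designs with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model is correctly specified, unlabeled samples are commonly thought to be useless for reducing the variance of a coefficient estimate. We show that in high dimensions they do reduce it, and we determine by how much. We consider a Gaussian linear model with $n$ labeled samples, $N-n$ unlabeled samples and $d$ control variables. The covariance matrix is unknown and arbitrary, the signal-to-noise ratio is bounded, and no sparsity is assumed. One coefficient can be estimated uniformly consistently if and only if $n(1-d/N)\to\infty$. In that case the asymptotic minimax variance is that of least squares, with the residual degrees of freedom $n-d$ replaced by the root of an explicit quadratic equation. A generalized least squares estimator attains this bound without knowing the signal or noise level. The lower bound applies to all estimators and confidence intervals. We also obtain the exact bound when the regression of the primary predictor on the controls is known.

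## 1. Introduction

Covariates are often much cheaper to collect than outcomes. A semi-supervised data set contains labeled samples $(Y_i,X_i)_{i\in\mathcal I}$ and unlabeled samples $(X_i)_{i\in\mathcal J}$, where $X_i\in\mathbb R^{d+1}$. Write $n=|\mathcal I|$, $m=|\mathcal J|$ and $N=n+m$. We study the first coordinate $\theta$ of the slope $\gamma$ in the model $Y_i=X_i^\top\gamma+\varepsilon_i$.

Most of the literature on this problem obtains efficiency gains from misspecification (Chakrabortty and Cai, 2018; Azriel et al., 2022; Deng et al., 2024; Ying et al., 2026). Under a correct model of fixed dimension, least squares is already efficient. Chen and Zhang (2023) showed that unlabeled data can still help under a correct high-dimensional model, because they reduce regularization bias and weaken the sparsity needed for root-$n$ inference. They regard variance reduction as typically ineffective in this case, and their lower bound, of order $n^{-1/2}$, does not depend on $m$.

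This leaves the quantitative question open: *under a correct linear model, what is the smallest variance achievable with $n$ labeled and $m$ unlabeled samples?*

We answer it for Gaussian designs with an arbitrary unknown covariance $\Sigma$. Suppose that $\gamma^\top\Sigma\gamma\le M^2$ and that the noise variance ranges over a fixed interval $[\sigma_0^2,\sigma^2]$ with $0<\sigma_0<\sigma$. Put $\rho=M^2/\sigma^2$. Whenever $n(1-d/N)\to\infty$, the asymptotic minimax variance is $\sigma^2(\Sigma^{-1})_{11}/n_{\rm e}$, where $n_{\rm e}=n_{\rm e}(\rho)$ is the positive solution of

$$
n_{\rm e}=n-d+\frac mN\cdot\frac{d}{1+\rho\,n_{\rm e}/d}.\tag{1}
$$

If $n(1-d/N)$ does not diverge, no estimator is uniformly consistent.

Least squares spends $d$ degrees of freedom on the controls, and the last term of (1) counts how many the unlabeled samples return. The gain is negligible when $d/n\to0$, as the classical theory predicts. It is of first order when $d\asymp n$ and $m\gtrsim n$. For example, if $d=0.9n$, $m=n$ and $\rho=1$, the optimal variance is less than a quarter of that of least squares. In this example least squares exists, is unbiased and is the maximum likelihood estimator.

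The main difficulty is the lower bound. The efficient estimator acts as if the nuisance slope were drawn from Zellner's (1986) $g$-prior built on the pooled covariates. That prior depends on the data, so it cannot be used in a minimax argument. We construct a proper prior on $(\gamma,\Sigma)$, fixed before the data are drawn, that is equally unfavorable once the covariates have been observed.

## 2. Semi-supervised efficiency under dense models

Write $X_i=(Z_i,W_i^\top)^\top$ and $\gamma=(\theta,\alpha^\top)^\top$. As in Chen and Zhang (2023), we use a primary and an auxiliary model:

$$
Y_i=Z_i\theta+W_i^\top\alpha+\varepsilon_i\quad(i\in\mathcal I),\qquad
Z_i=W_i^\top\beta+v_i\quad(i\in\mathcal I\cup\mathcal J).
$$

Here $\beta$ is the population slope of $Z_i$ on $W_i$.

**Assumption 1 (Gaussian model).** The vectors $X_i\sim N(0,\Sigma)$ and the errors $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ are mutually independent, with $\Sigma\succ0$, $\sigma_\varepsilon>0$ and $d\ge1$.

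This assumption holds throughout. It implies that $v_i$ is independent of $W_i$, with variance $\sigma_v^2=1/(\Sigma^{-1})_{11}$. Limits are taken along arbitrary sequences of $(n,m,d)$. We write

$$\nu=n(1-d/N).$$

### 2.1 The semi-supervised generalized least squares estimator

Suppose that $N>d$. Stack the pooled covariates as $Z\in\mathbb R^N$ and $W\in\mathbb R^{N\times d}$. Let $H$ be the orthogonal projection onto the column space of $W$, and let $\hat v=(I-H)Z$. A subscript $\mathcal I$ selects the labeled rows, and $H_{\mathcal{II}}$ is the labeled block of $H$. Define the commuting matrices

$$
Q=I_n-H_{\mathcal{II}},\qquad K=(N/d)H_{\mathcal{II}},\qquad S_\rho=I_n+\rho K .
$$

The primary model can be written as

$$
Y=\theta\hat v_{\mathcal I}+U,\qquad U=\mu_{\mathcal I}+\varepsilon,\qquad \mu=HX\gamma .
$$

Given all the covariates, $\mu$ is a fixed effect with $d$ unknown parameters. Given only $(H,\hat v)$, it is a centered, spherically symmetric random effect in the range of $H$, whatever $\gamma$ and $\Sigma$ are. Lemma S2 then gives

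$$
E(UU^\top\mid H,\hat v)=\sigma_\varepsilon^2S_{\rho_0},\qquad
\rho_0=\frac{\gamma^\top\Sigma\gamma-(1-d/N)\theta^2\sigma_v^2}{\sigma_\varepsilon^2}.\tag{2}
$$

This suggests the estimators and standard errors

$$
\hat\theta_\rho=\frac{\hat v_{\mathcal I}^\top S_\rho^{-1}Y}{\hat v_{\mathcal I}^\top S_\rho^{-1}\hat v_{\mathcal I}},\qquad
\widehat{\rm se}_\rho=\frac{\hat\sigma_v\,\|Q^{1/2}S_\rho^{-1}(Y-\hat\theta_\rho\hat v_{\mathcal I})\|}{\hat v_{\mathcal I}^\top S_\rho^{-1}\hat v_{\mathcal I}},
$$

where $\hat\sigma_v^2=\|\hat v\|^2/(N-d)$. For $\rho>0$, the estimate $\hat\theta_\rho$ is the first component of the minimizer over $(t,a)$ of

$$\|Y-t\hat v_{\mathcal I}-W_{\mathcal I}a\|^2+(d/\rho)\,\|Wa\|^2/N .$$

To choose $\rho$, put $q=\log(\nu+3)$ and let $\hat\rho$ minimize $\widehat{\rm se}_\rho$ over the grid

$$\mathcal R=\{e^{j/q}:j\in\mathbb Z\}\cap[q^{-2},q^2].$$

The *semi-supervised generalized least squares (SS-GLS) estimator* is $\hat\theta=\hat\theta_{\hat\rho}$, with standard error $\widehat{\rm se}=\widehat{\rm se}_{\hat\rho}$. It needs no sample splitting, and it reduces to least squares when $m=0$.

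### 2.2 Theoretical properties

If a bound on the signal-to-noise ratio is available, a single unlabeled sample already improves on least squares.

**Proposition 1.** *Let $n\ge d+3$, $m\ge1$ and $\gamma^\top\Sigma\gamma/\sigma_\varepsilon^2\le\rho<\infty$. Then $\hat\theta_\rho$ is unbiased, and its variance is strictly smaller than the least squares variance $\sigma_\varepsilon^2/\{\sigma_v^2(n-d-2)\}$.*

For $N>d$, equation (1) is equivalent to

$$
g_\rho(n_{\rm e})=\nu,\qquad g_\rho(t)=t\{1+\rho(t-n+d)/d\}.\tag{3}
$$

It has a unique positive solution, and

$$
\max\{n-d,\ \nu/(1+\rho)\}\le n_{\rm e}(\rho)\le\nu .\tag{4}
$$

**Theorem 1.** *Suppose that $\nu\to\infty$. Along any sequence of parameters with $\gamma^\top\Sigma\gamma/\sigma_\varepsilon^2=O(1)$,*

$$
\frac{\hat\theta-\theta}{\widehat{\rm se}}\xrightarrow{\rm d}N(0,1),\qquad
\widehat{\rm se}^{\,2}=\frac{\sigma_\varepsilon^2}{\sigma_v^2\,n_{\rm e}(\rho_0)}\{1+o_p(1)\}.
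$$

The theorem places no condition on $\beta$ or on the eigenvalues of $\Sigma$. It allows $d$ to be fixed, much larger than $n$, or close to $N$.

We now state the main result. Fix $M>0$ and $0<\sigma_0<\sigma$, and define

$$
\Theta=\{(\gamma,\Sigma,\sigma_\varepsilon):\Sigma\succ0,\ \gamma^\top\Sigma\gamma\le M^2,\ \sigma_0\le\sigma_\varepsilon\le\sigma\}.
$$

Let $\Theta(C_\Sigma)$ be the subset on which the eigenvalues of $\Sigma$ lie in $[1/C_\Sigma,C_\Sigma]$. Put $\bar\rho=M^2/\sigma^2$ and $s_n^2=\sigma^2/n_{\rm e}(\bar\rho)$. A *loss* is a bounded, nonnegative, even function that is nondecreasing on $[0,\infty)$. Let $\zeta\sim N(0,1)$, and let $z=\Phi^{-1}(1-\alpha_0/2)$ for a fixed $\alpha_0\in(0,1)$.

**Theorem 2 (Semi-supervised efficiency bound).** *In (a)–(c), suppose that $\nu\to\infty$.*

*(a) For every loss $\ell$,*

$$
\inf_{\tilde\theta}\sup_{\Theta}E\,\ell\{\sigma_v(\tilde\theta-\theta)/s_n\}\to E\,\ell(\zeta),
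$$

*where the infimum is over all estimators. The SS-GLS estimator attains this limit.*

*(b) Any confidence intervals with $\liminf\inf_\Theta P(\theta\in{\rm CI})\ge1-\alpha_0$ satisfy*

$$\liminf\ \sup_\Theta E(\sigma_v|{\rm CI}|)/s_n\ge2z .$$

*The interval $\hat\theta\pm z\,\widehat{\rm se}$, collapsed to its center when $\hat\sigma_v\widehat{\rm se}>2s_n$, has this coverage and attains the bound.*

*(c) Suppose also that $\limsup d/N<1$. For every $\delta>0$, there is a constant $C_\Sigma$ such that the lower bounds in (a) and (b), reduced by $\delta$, hold with $\Theta(C_\Sigma)$ in place of $\Theta$.*

*(d) If $\nu$ does not tend to $+\infty$, no estimator satisfies $\sigma_v(\tilde\theta-\theta)\to0$ in probability uniformly over $\Theta$.*

Since $\hat\theta$ does not depend on $(M,\sigma_0,\sigma)$, it is asymptotically minimax over all these classes at once. Part (c) shows that, when $\limsup d/N<1$, the bound does not rely on diverging condition numbers. The class $\Theta$ is invariant under linear changes of the covariates. Hence (a), (b) and (d) apply to any contrast $a^\top\gamma$ with $a\ne0$, with $\sigma_v^{-2}$ replaced by $a^\top\Sigma^{-1}a$.

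**Remark 1 (The source of the gain).** When $m=0$, we have $n_{\rm e}=n-d$ for every $\rho$. So if $n-d\to\infty$, no supervised method beats least squares asymptotically in the minimax sense, however small $M$ is. Conversely, $n_{\rm e}(\rho)\to(n-d)_+$ as $\rho\to\infty$, for every $m$. The improvement therefore needs both unlabeled data and a finite signal-to-noise ratio.

**Remark 2 (The value of one unlabeled sample).** Differentiating (3) gives the marginal exchange rate between the two kinds of data:

$$
\frac{\partial n_{\rm e}/\partial m}{\partial n_{\rm e}/\partial n}=\frac{nd/N^2}{nd/N^2+1-d/N+\rho\,n_{\rm e}/d}.
$$

Unlabeled samples are the better purchase when their relative cost is below this number.

## 3. Improved efficiency under a known auxiliary model

We next suppose that $\beta$ is known, as it is when $Z_i$ is randomized. There is then no auxiliary bias to remove. Unlabeled samples still help, because they carry information about the covariance of the controls.

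### 3.1 The estimator

Now $v=Z-W\beta$ is observed, and $d\ge N$ is allowed. In Section 2.1, replace $(\hat v,Q,\nu,d)$ by $(v,I_n,n,d\wedge N)$ and use $\hat\sigma_v^2=\|v\|^2/N$. The effective sample size becomes

$$
n_{\rm o}(\rho)=
\begin{cases}
n_{\rm e}(\rho)+\dfrac{n-n_{\rm e}(\rho)}{1+\rho N/d},& d<N,\\[2mm]
n/(1+\rho),& d\ge N.
\end{cases}\tag{5}
$$

### 3.2 Theoretical properties

**Theorem 3.** *Suppose that $\beta$ is known and $n\to\infty$, with $m$ and $d$ arbitrary. The conclusions of Theorem 1 hold for the modified estimator, with $n_{\rm o}$ in place of $n_{\rm e}$ and $\rho_0=(\gamma^\top\Sigma\gamma-\theta^2\sigma_v^2)/\sigma_\varepsilon^2$, whenever $\gamma^\top\Sigma\gamma/\sigma_\varepsilon^2=O(1)$. The conclusions of Theorem 2(a) and (b) hold over the subset of $\Theta$ with the given $\beta$, with $s_n^2=\sigma^2/n_{\rm o}(\bar\rho)$. If $\beta=0$, so does Theorem 2(c).*

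For $d<N$ and $\rho>0$, substituting (5) into (3) shows that $y=n-n_{\rm o}<n\wedge d$ is the smaller root of

$$\rho(n-y)(d-y)=d\,y\,(1-y/N).$$

It follows that $n_{\rm o}>n/(1+\rho)$ and that $n_{\rm o}$ is strictly increasing in $m$.

The lower bound with $\beta=0$ applies to every sparsity class for $\beta$. With the signal measured by $\gamma^\top\Sigma\gamma$, it supplies the constant and the dependence on $m$ for Remark 1 of Chen and Zhang (2023). When $N\gg n$ and $\theta=0$, their sparsity-robust estimator has asymptotic effective sample size at most $n/(1+\rho_0)$. By Theorem 3, the value $n/(1+\rho)$ is optimal if $d\ge N$ or $d\gg n$, and it can be improved if $d\asymp n\ll N$.

Finally, $n_{\rm o}(\bar\rho)/n_{\rm e}(\bar\rho)\to1$ when $d/N\to0$. In that regime no sparsity assumption on $\beta$ can lower the asymptotic minimax variance.

## 4. Numerical illustration

Table 1 evaluates formulas (1) and (5).

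**Table 1.** Values of $n_{\rm e}/n$ at $\rho=1$, with $n_{\rm o}/n$ in parentheses. A dash means that uniformly consistent estimation is impossible.

| $d/n$ | $m=0$ | $m=n$ | $m=4n$ | $m=\infty$ |
|---|---|---|---|---|
| 0.5 | 0.50 (0.67) | 0.61 (0.69) | 0.67 (0.70) | 0.71 (0.71) |
| 0.9 | 0.10 (0.53) | 0.41 (0.59) | 0.55 (0.62) | 0.63 (0.63) |
| 1.5 | – (0.50) | 0.17 (0.53) | 0.43 (0.56) | 0.58 (0.58) |

In these examples, four unlabeled samples per label deliver most of the available gain.

## 5. Discussion

Under a correct Gaussian linear model, unlabeled samples lower the efficiency bound itself, by the amount given in (1). The result has three limitations. The exact constant is proved for Gaussian designs only. For a fixed $C_\Sigma$, the minimax variance over $\Theta(C_\Sigma)$ may be smaller than our bound, and Theorem 2(c) identifies only its limit as $C_\Sigma$ grows. For an unknown sparse $\beta$ with $d\asymp N$, Theorems 2 and 3 bracket the minimax variance but do not determine it.

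---

# Supplementary Materials

## S1. Comparison with existing work

**Inference with unlabeled covariates.** Celentano and Montanari (2021) study the same model in the proportional regime with $N>(1+c)d$. They prove consistency of a correlation-adjusted estimator and leave confidence intervals open. Conditioning on sufficient statistics of a Gaussian covariate model, with unlabeled samples included, is used for testing by Huang and Janson (2020) and Wang and Janson (2022). Our use of $\hat v$ follows that idea. With a known auxiliary model, the variances of particular adjusted estimators appear in Wager et al. (2016) and Bellec and Zhang (2022), and the minimax rate under dense slopes appears in Bradic et al. (2022).

**Shrinkage based on the covariates.** Yuval and Rosset (2020, 2023) use unlabeled second moments to improve prediction, including under correct linear models. Their mixed loss produces a penalty of the kind used in Section 2.1. Dicker (2013) studies supervised prediction under arbitrary covariance and proves optimality among equivariant rules. Theorem 2 imposes no equivariance.

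**Unknown covariance.** Verzelen and Gassiat (2018) show that unknown covariance can obstruct estimation of the signal strength. For supervised data with $d/n\to c>1$ and a fixed condition number, Lu (2026) obtains polynomial minimax rates slower than root-$n$. This agrees with Theorem 2(d), which leaves the condition number unrestricted.

**Techniques.** The weights in (S1) below are a block version of those used by Giri and Kiefer (1964) to prove local minimaxity of Hotelling's test through the triangular group. We use them at a fixed signal strength and in growing dimension, within a proper prior. In the proportional regime, the limit in Lemma S3 also follows from the law of Wachter (1980). We give a direct proof that is uniform in the dimensions.

## S2. Auxiliary lemmas

Below, "w.h.p." means with probability tending to one, and $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma S1.**

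*(a) The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.*

*(b) A function on $SO(N)$ that is $c$-Lipschitz in Frobenius norm has variance at most $Cc^2/N$ under Haar measure, for an absolute constant $C$.*

*(c) If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $A$ is symmetric, then ${\rm var}(\omega^\top A\omega)\le2\,{\rm tr}(A^2)/d^2$.*

*(d) Two normal laws with a common mean and covariances $C_1,C_2\succeq\sigma_0^2I$ are within total variation distance $\|C_1-C_2\|_F/(2\sigma_0^2)$.*

Part (a) is Corollary 5.35 of Vershynin (2010), and (b) follows from the concentration inequalities in Chapter 5 of Meckes (2019). Part (c) is a fourth-moment calculation. Part (d) follows from Pinsker's inequality, since the two Kullback–Leibler divergences sum to $\frac12{\rm tr}\{C_1^{-1}(C_1-C_2)C_2^{-1}(C_1-C_2)\}$.

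**Lemma S2.** *Let $N>d$.*

*(a) Given $(W,Hv,\varepsilon)$, we have $\hat v\sim N\{0,\sigma_v^2(I-H)\}$.*

*(b) $H$ is a uniformly distributed projection of rank $d$, and $\|\mu\|$ is independent of $(H,\hat v)$. Given $(H,\hat v,\|\mu\|)$, the vector $\mu$ is uniform on a centered sphere in the range of $H$.*

*(c) $E\|\mu\|^2=N\rho_0\sigma_\varepsilon^2$ and ${\rm var}(\|\mu\|^2)\le2N(\gamma^\top\Sigma\gamma)^2$.*

*(d) $E\,{\rm tr}\,Q=\nu$ and $E\,{\rm tr}(QK)\le\nu$.*

**Lemma S3.** *Let $N>d$ and $T_\rho={\rm tr}(QS_\rho^{-1})$. There is an absolute constant $C$ such that, for all $\rho\ge0$,*

$$E\{T_\rho-n_{\rm e}(\rho)\}^2\le C(1+\rho)^4 .$$

**Lemma S4 (A least favorable prior).** *Suppose that $\nu\to\infty$. There is a constant $C_0$, depending only on $\bar\rho$, with the following property. For every sufficiently small $\delta>0$, there are a prior with $\sigma_v=1$ and a random element $\mathcal D$ containing the data such that:*

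*(i) The prior probability of $\Theta$ tends to one. If $\limsup d/N<1$, the same holds for $\Theta(C_\Sigma)$ with some constant $C_\Sigma$.*

*(ii) The joint law of $(\theta,\mathcal D)$ is within total variation distance $o(1)$ of a law under which $\theta$ given $\mathcal D$ is normal, with precision at most $(1+C_0\delta)/s_n^2$ w.h.p.*

## S3. Proof of auxiliary lemmas

**Proof of Lemma S2.** Part (a) holds because $\hat v=(I-H)v$, and $v$ is Gaussian and independent of $(W,\varepsilon)$.

Put $\eta=\alpha+\theta\beta$, so that $\mu=W\eta+\theta Hv$. For an orthogonal matrix $O$, the map $(W,v)\mapsto(OW,Ov)$ preserves the joint law and sends $(H,\mu)$ to $(OHO^\top,O\mu)$. The orthogonal group acts transitively on pairs consisting of a $d$-dimensional subspace and a unit vector in it. By (a), $\hat v$ and $\mu$ are independent given $H$. This proves (b).

Let $a^2={\rm var}(W_i^\top\eta)$ and $b^2=\theta^2\sigma_v^2$, so that $a^2+b^2=\gamma^\top\Sigma\gamma$. The three terms of

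$$\|\mu\|^2=\|W\eta\|^2+2\theta v^\top W\eta+\theta^2\|Hv\|^2$$

are uncorrelated. The mean is $Na^2+db^2$ and the variance is $2Na^4+4Na^2b^2+2db^4$, which gives (c).

Finally, $EH_{ii}=d/N$ and ${\rm tr}(QH_{\mathcal{II}})\le\sum_{i\in\mathcal I}H_{ii}(1-H_{ii})$. Jensen's inequality gives (d). ∎

**Proof of Lemma S3.** Write $T=T_\rho$ and $\lambda=\rho N/d$.

We first bound the variance. We have $n-T=\sum_j\psi(x_j)$, where

$$\psi(x)=\frac{(1+\lambda)x^2}{1+\lambda x^2}$$

and the $x_j\in[0,1]$ are the singular values of an $n\times d$ corner of a Haar matrix in $SO(N)$. On $[0,1]$, $|\psi'|\le2(1+\lambda)^{1/2}$. The vector of singular values is 1-Lipschitz in Frobenius norm, so $T$ is $2\{d(1+\lambda)\}^{1/2}$-Lipschitz. Lemma S1(b) gives ${\rm var}(T)\le C(1+\rho)$.

We next locate the mean. Let $D$ be diagonal, with entries $1+\lambda$ on $\mathcal I$ and $1$ on $\mathcal J$. Let $\Pi$ be the orthogonal projection onto $D^{1/2}{\rm range}(H)$. Then

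$$\Pi_{\mathcal{II}}=(1+\lambda)H_{\mathcal{II}}(I+\lambda H_{\mathcal{II}})^{-1}=I-QS_\rho^{-1}.$$

Hence ${\rm tr}\,\Pi_{\mathcal{II}}=n-T$ and ${\rm tr}\,\Pi_{\mathcal{JJ}}=d-n+T$. In particular, $T\ge(n-d)_+$.

Fix $i\in\mathcal I$ and $j\in\mathcal J$, and rotate the range of $H$ by $\exp\{\phi(e_ie_j^\top-e_je_i^\top)\}$. This preserves the law of $\Pi$. It moves the range of $\Pi$ by $\exp(\phi A)$, where

$$A=(1+\lambda)^{1/2}e_ie_j^\top-(1+\lambda)^{-1/2}e_je_i^\top .$$

The derivative of $\Pi$ at $\phi=0$ is $(I-\Pi)A\Pi+\Pi A^\top(I-\Pi)$. It is bounded, so it has mean zero. Its $(i,j)$ entry gives

$$
E\{(1+\lambda)(1-\Pi_{ii})\Pi_{jj}-(1-\Pi_{jj})\Pi_{ii}\}=\lambda E\,\Pi_{ij}^2 .
$$

Summed over $i$ and $j$, the expression in braces becomes

$$(1+\lambda)T(d-n+T)-(N-d-T)(n-T)=N\{g_\rho(T)-\nu\}.$$

Since $g_\rho$ is quadratic with leading coefficient $\rho/d$,

$$
g_\rho(ET)-\nu=(\rho/d)\{E\|\Pi_{\mathcal{IJ}}\|_F^2-{\rm var}(T)\}.
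$$

As $\|\Pi_{\mathcal{IJ}}\|_F^2\le d$, the right side is at most $C(1+\rho)^2$ in absolute value. Both $ET$ and $n_{\rm e}$ lie in $[(n-d)_+,\infty)$, where $g_\rho'\ge1$. Thus $|ET-n_{\rm e}|\le C(1+\rho)^2$. ∎

**Proof of Lemma S4.** Put $k=N-d$. Since $\nu\le\min(n,k)$, both $n$ and $k$ diverge. In all cases we take $\theta\sim N(0,s_n^2/\delta)$, so that $\theta^2=O_p(1/\nu)$ by (4).

If $d\le n^{2/3}$, set $\Sigma=I$, $\alpha=0$ and $\sigma_\varepsilon=\sigma$. The posterior is normal with precision $\|Z_{\mathcal I}\|^2/\sigma^2+\delta/s_n^2$, and $n_{\rm e}/n\to1$. This proves the lemma in that case.

From now on let $d>n^{2/3}$. Put

$$M_1^2=(1-\delta)M^2,\qquad\sigma_1^2=(1-\delta)\sigma^2,\qquad\kappa=M_1^2N/d,$$

where $\delta<1/30$ is small enough that $\sigma_1>\sigma_0$.

*Step 1: blocks and weights.* We divide the controls into $L$ consecutive blocks of sizes $d_1,\dots,d_L$. If $d\le2k/\delta$, use $\lceil4\delta^{-3}\rceil$ blocks of nearly equal size. Otherwise, divide the last $\lceil k/\delta\rceil$ controls in this way and place all the others in an additional first block.

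Write $N_l=N-d_1-\dots-d_l$, so that $N_0=N$ and $N_L=k$. The number $L$ is bounded and $\min_ld_l\to\infty$. Eventually, every block satisfies

$$d_l\le\delta^2N_{l-1}\qquad\text{or}\qquad k\le\delta N_l .$$

Define weights $w_l$, whose tail sums telescope:

$$
w_l=\frac{\kappa k}{N_{l-1}N_l},\qquad \sum_{j>l}w_jd_j=\kappa\Big(1-\frac k{N_l}\Big).\tag{S1}
$$

In particular, $\sum_lw_ld_l=M_1^2$ and $w_l\le\kappa/N_{l-1}\le\kappa/k$.

*Step 2: the prior.* In this proof, $X_l$ denotes the $l$th block of columns of the pooled design, and $Z=X_{L+1}$ is placed last. Generate

$$X_1=G_1,\qquad X_l=X_{<l}B_l+G_l\quad(2\le l\le L+1).$$

The entries of $G_l$ are standard normal, those of $B_l$ are $N(0,b_l^2)$, and all are independent. Equivalently, $X(I-B)=G$, where $B$ is strictly block upper triangular. This is a prior on $\Sigma^{-1}=(I-B)(I-B)^\top$ under which $v=G_{L+1}$ and $\sigma_v=1$.

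Independently, draw $\xi_l\sim N(0,w_lI_{d_l})$ for $l\le L$. Let $\Lambda$ be the covariance matrix of the stacked vector $\xi$. Set

$$
\gamma=(I-B)(\xi^\top,\theta)^\top,\qquad
\sigma_\varepsilon^2=\max\{\sigma_0^2,\ \sigma_1^2+M_1^2-\|\xi\|^2-\theta^2\}.
$$

The coefficient of $Z$ is $\theta$, and $X\gamma=\sum_{l\le L}G_l\xi_l+\theta v$. In probability, $\gamma^\top\Sigma\gamma=\|\xi\|^2+\theta^2\to M_1^2$ and $\sigma_\varepsilon\to\sigma_1$. So the prior probability of $\Theta$ tends to one.

It remains to choose the $b_l$. Take a deterministic $\varsigma=\varsigma_n>0$ that is w.h.p. a lower bound for the smallest singular value of $(G_1,\dots,G_L)$. Put $h=\delta^2k/(LN)$ and define recursively

$$a_1=1,\qquad b_l=\frac{a_{l-1}}{\varsigma\sqrt h},\qquad a_l=a_{l-1}+3b_l\sqrt d .$$

By Lemma S1(a), $\|B_l\|\le3b_l\sqrt d$ for all $l$ w.h.p. The principal submatrix of $I-B$ on the first $l$ blocks then has norm at most $a_l$. Hence, w.h.p.,

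$$
b_l^2\,s_{\min}^2(X_{<l})\ge b_l^2\varsigma^2/a_{l-1}^2=1/h\qquad(2\le l\le L+1).\tag{S2}
$$

If $\limsup d/N<1$, we may take $\varsigma=(\sqrt N-\sqrt d)/2$, and $h$ is bounded away from zero. The $a_l$ are then bounded. Since $B^{L+1}=0$, we also have $\|(I-B)^{-1}\|\le\sum_{j=0}^L\|B\|^j$. This proves (i).

*Step 3: conditioning on the covariates.* Let $H_l$ be the projection onto the span of $X_1,\dots,X_l$, with $H_0=0$ and $H_L=H$. Put $R_1=I$ and $R_l=(I+b_l^2X_{<l}X_{<l}^\top)^{-1}$. By (S2), w.h.p.,

$$
R_l=I-H_{l-1}+\Delta_l,\qquad0\preceq\Delta_l\preceq hH_{l-1}.\tag{S3}
$$

The likelihood of $X$ factorizes over the columns of $B$. Given $X$, the columns of $G$ are therefore independent and Gaussian. Those of $G_l$ have covariance $I-R_l$, and $E(G_l\mid X)=\hat G_l:=R_lX_l$.

Write $\hat G=(\hat G_1,\dots,\hat G_L)$ and $\hat g=\hat G_{L+1}$. Then

$$
Y\mid X,\xi,\theta\ \sim\ N\{\theta\hat g_{\mathcal I}+\hat G_{\mathcal I}\xi,\ C(\xi,\theta)\},
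$$

with $C(\xi,\theta)\succeq\sigma_0^2I$. Whenever $\sigma_\varepsilon>\sigma_0$,

$$
C(\xi,\theta)=(\sigma_1^2+M_1^2)I-\sum_{l\le L}\|\xi_l\|^2(R_l)_{\mathcal{II}}-\theta^2(R_{L+1})_{\mathcal{II}}.\tag{S4}
$$

*Step 4: comparison with the pooled $g$-prior.* The covariance of $\sum_{l\le L}G_l\xi_l$ given $X$ is

$$\Gamma=\sum_{l\le L}w_l\{\hat G_l\hat G_l^\top+d_l(I-R_l)\}.$$

We claim that, w.h.p.,

$$
\Gamma\succeq(1-14\delta)\kappa H.\tag{S5}
$$

Write $\hat G_l=A_l+E_l$, where $A_l=(I-H_{l-1})G_l$ and $E_l=\Delta_lX_l$. Given $X_{<l}$, the columns of $X_l$ are independent $N(0,R_l^{-1})$, so those of $E_l$ are independent $N(0,\Delta_l)$. Lemma S1(a) and (S3) give $\|E_l\|^2\le9hd$ w.h.p. The columns of $E_l$ lie in the range of $H$, and so

$$\sum_lw_lE_lE_l^\top\preceq L(\kappa/k)\,9hd\,H\preceq9\delta^2\kappa H .$$

Also $\hat G_l\hat G_l^\top\succeq(1-\delta)A_lA_l^\top-\delta^{-1}E_lE_l^\top$ and $I-R_l\succeq(1-\delta)H_{l-1}$. With $P_l=H_l-H_{l-1}$, identity (S1) now gives

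$$
\Gamma\succeq(1-\delta)\sum_{l\le L}\Big\{w_lA_lA_l^\top+\kappa\Big(1-\frac k{N_l}\Big)P_l\Big\}-9\delta\kappa H .
$$

Each term in braces is at least $(1-4\delta)\kappa P_l$ w.h.p. This is immediate if $k\le\delta N_l$. Otherwise $d_l\le\delta^2N_{l-1}$. The matrix $A_l$ has the same range as $P_l$, and its singular values are those of an $N_{l-1}\times d_l$ standard Gaussian matrix. By Lemma S1(a), w.h.p.,

$$w_lA_lA_l^\top\succeq(1-2\delta)^2w_lN_{l-1}P_l\succeq(1-4\delta)\kappa(k/N_l)P_l .$$

Since $\sum_lP_l=H$, this proves (S5).

Define

$$\bar J=\hat g_{\mathcal I}^\top(\sigma_1^2I+\Gamma_{\mathcal{II}})^{-1}\hat g_{\mathcal I}.$$

By (S5), $\sigma_1^2I+\Gamma_{\mathcal{II}}\succeq(1-14\delta)\sigma_1^2S_{\bar\rho}$. Moreover $\hat g=\hat v+e$, where $e\sim N(0,\Delta_{L+1})$ given $W$. By (S3) and (4), w.h.p.,

$$\|e_{\mathcal I}\|^2\le2hn\le2\delta^2\nu\le2\delta^2(1+\bar\rho)\,n_{\rm e}(\bar\rho).$$

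Given $H$, the form $\hat v_{\mathcal I}^\top S_{\bar\rho}^{-1}\hat v_{\mathcal I}$ has mean $T_{\bar\rho}$ and variance at most $2T_{\bar\rho}$. By Lemma S3 it equals $n_{\rm e}(\bar\rho)\{1+o_p(1)\}$. The triangle inequality then gives, for a constant $C_1=C_1(\bar\rho)$,

$$
\bar J\le(1+C_1\delta)/s_n^2\qquad\text{w.h.p.}\tag{S6}
$$

*Step 5: reduction to a normal posterior.* The law of $Y$ given $(X,\theta)$ is not Gaussian, because (S4) depends on $\xi$. We therefore reveal a shifted copy of $\xi$. Define the following functions of $X$:

$$
\bar C=\sigma_1^2I+\sum_{l\le L}w_ld_l(I-R_l)_{\mathcal{II}},\qquad
u=\Lambda\hat G_{\mathcal I}^\top(\sigma_1^2I+\Gamma_{\mathcal{II}})^{-1}\hat g_{\mathcal I},\qquad
r=\hat g_{\mathcal I}-\hat G_{\mathcal I}u .
$$

Since $\sigma_1^2I+\Gamma_{\mathcal{II}}=\bar C+\hat G_{\mathcal I}\Lambda\hat G_{\mathcal I}^\top$, we have $r=\bar C(\sigma_1^2I+\Gamma_{\mathcal{II}})^{-1}\hat g_{\mathcal I}$. It follows that

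$$
u^\top\Lambda^{-1}u+r^\top\bar C^{-1}r=\bar J.\tag{S7}
$$

Let $\xi'=\xi+\theta u$ and $\mathcal D=(X,\xi',Y)$. Then $X$ is independent of $\theta$, and

$$
\xi'\mid X,\theta\sim N(\theta u,\Lambda),\qquad
Y\mid X,\xi',\theta\sim N\{\hat G_{\mathcal I}\xi'+\theta r,\ C(\xi,\theta)\}.
$$

Define a modified law by replacing $C(\xi,\theta)$ with $C'=C(\xi',0)$. Under the modified law, the log-likelihood is exactly quadratic in $\theta$. Hence $\theta$ given $\mathcal D$ is normal with precision

$$
u^\top\Lambda^{-1}u+r^\top C'^{-1}r+\delta/s_n^2.\tag{S8}
$$

The two laws give the same distribution to $(X,\xi',\theta)$. By (S6) and (S7), $\theta^2\|u_l\|^2/w_l\le\theta^2\bar J=O_p(1)$. Given $(X,\theta)$, the variable $\theta u_l^\top\xi_l$ is centered normal with variance $w_l\theta^2\|u_l\|^2$. Therefore

$$
\|\xi_l'\|^2-\|\xi_l\|^2=O_p(w_l),\qquad \|\xi_l'\|^2=w_ld_l\{1+o_p(1)\}.
$$

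In particular, (S4) applies w.h.p. to both $(\xi,\theta)$ and $(\xi',0)$, and $\|C'-\bar C\|=o_p(1)$. As $\bar C\succeq\sigma_1^2I$, relations (S6) and (S7) show that (S8) is at most $(1+C_0\delta)/s_n^2$ w.h.p.

It remains to bound the total variation distance. By (S3) and the exchangeability of the rows,

$$\|(R_l)_{\mathcal{II}}\|_F^2\le{\rm tr}(R_l)_{\mathcal{II}}=O_p(nN_{l-1}/N).$$

Using (S4) and $w_l\le\kappa/N_{l-1}$, we obtain

$$
\|C(\xi,\theta)-C'\|_F=O_p\Big\{\Big(\frac{nN}{d^2k}\Big)^{1/2}+\nu^{-1/2}\Big\}.
$$

The ratio $nN/(d^2k)$ is at most $2n^{-1/3}$ if $d\le N/2$, and at most $4/k$ otherwise. So the right side is $o_p(1)$. Lemma S1(d) and bounded convergence complete the proof of (ii). ∎

## S4. Proof of the main results

**Proof of Proposition 1.** By Lemma S2, $E(U\mid H,\hat v)=0$ and (2) holds. Since $S_{\rho_0}\preceq S_\rho$, the estimator is conditionally unbiased, with conditional variance at most $\sigma_\varepsilon^2/(\hat v_{\mathcal I}^\top S_\rho^{-1}\hat v_{\mathcal I})$.

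Let $P_0$ be the projection onto the kernel of $H_{\mathcal{II}}$, which is the orthogonal complement of the columns of $W_{\mathcal I}$. Then

$$\hat v_{\mathcal I}^\top S_\rho^{-1}\hat v_{\mathcal I}\ge\|P_0\hat v_{\mathcal I}\|^2=\|P_0v_{\mathcal I}\|^2\sim\sigma_v^2\chi^2_{n-d}.$$

The inequality is strict unless $H_{\mathcal{II}}\hat v_{\mathcal I}=0$. Given $H$, that vector is Gaussian with covariance $\sigma_v^2H_{\mathcal{II}}^2Q$. This matrix is almost surely nonzero, because $H_{\mathcal{II}}Q=H_{\mathcal{IJ}}H_{\mathcal{JI}}$ and $m\ge1$. Taking expectations proves the claim. ∎

**Proof of Theorem 1.** By scale equivariance, take $\sigma_v=\sigma_\varepsilon=1$. Write $\tilde O_p(x)$ for a term that is $O_p(xq^C)$ uniformly over $\rho\in\mathcal R$, for some constant $C$. Since $|\mathcal R|=O(q\log q)$, second-moment bounds for each $\rho$ give such uniform bounds.

*Linearization.* Put

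$$t_\rho=\hat v_{\mathcal I}^\top S_\rho^{-1}U/T_\rho,\qquad F_\rho=QS_\rho^{-2},\qquad V_\rho={\rm tr}(F_\rho S_{\rho_0})/T_\rho^2 .$$

By Lemma S2, $E(t_\rho^2\mid H)=V_\rho$ and $E(t_\rho t_{\rho_0}\mid H)=1/T_{\rho_0}=V_{\rho_0}$. Hence

$$
E\{(t_\rho-t_{\rho_0})^2\mid H\}=V_\rho-V_{\rho_0}.\tag{S9}
$$

Lemma S3 and (4) give $1/T_\rho=\tilde O_p(1/\nu)$ and $T_{\rho_0}=n_{\rm e}(\rho_0)+O_p(1)$, where $n_{\rm e}(\rho_0)\asymp\nu$. On the grid, $F_\rho\preceq Q$ and $F_\rho K\preceq q^2Q$. Thus $V_\rho=\tilde O_p(1/\nu)$ and $t_\rho=\tilde O_p(\nu^{-1/2})$.

Given $H$, the denominator $\hat v_{\mathcal I}^\top S_\rho^{-1}\hat v_{\mathcal I}$ has mean $T_\rho$ and variance at most $2T_\rho$. It therefore equals $T_\rho\{1+\tilde O_p(\nu^{-1/2})\}$, and

$$
\hat\theta_\rho-\theta=t_\rho+\tilde O_p(1/\nu).\tag{S10}
$$

*Standard errors.* Let $\tau^2=\|\mu\|^2/N$, so that $\tau^2=\rho_0+O_p(N^{-1/2})$ by Lemma S2(c). Given $(H,\tau)$, the form $U^\top F_\rho U$ has mean ${\rm tr}\{F_\rho(I+\tau^2K)\}$. By Lemma S1(c), its variance is at most

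$$2\,{\rm tr}[\{F_\rho(I+\tau^2K)\}^2]\le2(1+\tau^2q^2)^2\,{\rm tr}\,Q .$$

So $U^\top F_\rho U=T_\rho^2V_\rho+\tilde O_p(\nu^{1/2})$. Because $V_\rho\ge1/T_{\rho_0}$, this gives

$$
U^\top F_\rho U=T_\rho^2V_\rho\{1+\tilde O_p(\nu^{-1/2})\}.\tag{S11}
$$

The residual $Y-\hat\theta_\rho\hat v_{\mathcal I}$ differs from $U$ by a vector of norm $\tilde O_p(1)$. Also $\hat\sigma_v^2=1+O_p(\nu^{-1/2})$. Consequently,

$$
\widehat{\rm se}_\rho^{\,2}=V_\rho\{1+\tilde O_p(\nu^{-1/2})\}.\tag{S12}
$$

*A good grid point.* Let $\rho_1$ be the smallest element of $\mathcal R$ with $\rho_1\ge\rho_0$. In a common eigenbasis, let $x_i$ and $\pi_i$ be the eigenvalues of $K$ and $QS_{\rho_0}^{-1}/T_{\rho_0}$. The $\pi_i$ are nonnegative and sum to one. Put $y_i=1-(1+\rho_0x_i)/(1+\rho_1x_i)\in[0,1]$. Then

$$
\frac{V_{\rho_1}}{V_{\rho_0}}=\frac{\sum_i\pi_i(1-y_i)^2}{\{\sum_i\pi_i(1-y_i)\}^2}\le1+\frac{\sum_i\pi_iy_i^2}{(1-\sum_i\pi_iy_i)^2}.
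$$

If $\rho_0\ge q^{-2}$, then $y_i\le1-\rho_0/\rho_1\le1/q$. Otherwise $y_i^2\le\rho_1x_i\le2q^{-2}x_i$, and $\sum_i\pi_ix_i\le{\rm tr}(QK)/T_{\rho_0}=O_p(1)$ by Lemma S2(d). In both cases, $V_{\rho_1}/V_{\rho_0}=1+O_p(q^{-2})$.

*Selection.* By (S12), both $\rho_1$ and $\hat\rho$ lie w.h.p. in the set

$$\mathcal R_H=\{\rho\in\mathcal R:V_\rho\le(1+q^{-3/2})V_{\rho_0}\}.$$

This proves the formula for $\widehat{\rm se}^{\,2}$. The set $\mathcal R_H$ is determined by $H$, so (S9) gives

$$E\Big\{\sum_{\rho\in\mathcal R_H}(t_\rho-t_{\rho_0})^2\,\Big|\,H\Big\}\le|\mathcal R|\,q^{-3/2}V_{\rho_0}=o(1)\,V_{\rho_0}.$$

Together with (S10), this shows that $\hat\theta-\theta=t_{\rho_1}+o_p(\nu^{-1/2})$. Given $(H,U)$, the variable $t_{\rho_1}$ is exactly normal, with mean zero and variance $U^\top F_{\rho_1}U/T_{\rho_1}^2$. Now apply (S11) and Slutsky's theorem. ∎

**Proof of Theorem 2.** *Upper bounds.* On $\Theta$, we have $\sigma_\varepsilon^2S_{\rho_0}\preceq\sigma^2S_{\bar\rho}$, and hence $T_{\rho_0}/\sigma_\varepsilon^2\ge T_{\bar\rho}/\sigma^2$. Lemma S3 then gives

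$$\sigma_\varepsilon^2/n_{\rm e}(\rho_0)\le\{1+o(1)\}s_n^2$$

uniformly over $\Theta$. Theorem 1 holds along every sequence in $\Theta$, so it yields the upper bound in (a).

The interval in (b) is collapsed with vanishing probability, so it has the stated coverage. Its normalized length is at most $2z+o_p(1)$. That length is also bounded by $4z\sigma_v/\hat\sigma_v$, which is bounded in $L^2$. This gives the upper bound in (b).

*Lower bounds.* Use the prior of Lemma S4, and put $c=(1+C_0\delta)^{1/2}$. For a normal posterior, the expected loss is minimized at the posterior mean. The loss is bounded, so discarding parameters outside $\Theta$ and changing the law each cost $o(1)$. Thus every estimator satisfies

$$\sup_\Theta E\,\ell\{\sigma_v(\tilde\theta-\theta)/s_n\}\ge E\,\ell(\zeta/c)-o(1).$$

Next let $\Psi(x)=2\Phi(cx/2)-1$, which is bounded, increasing and concave on $[0,\infty)$. Under the modified law, an interval has posterior probability at most $\Psi(|{\rm CI}|/s_n)$ w.h.p. Return to the original law, condition the prior on $\Theta$, and apply Jensen's inequality. This gives

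$$1-\alpha_0\le\Psi\Big(\sup_\Theta E(\sigma_v|{\rm CI}|)/s_n\Big)+o(1).$$

Letting $\delta\downarrow0$ proves (a) and (b). Fixing a small $\delta$ and using the second statement of Lemma S4(i) proves (c).

*Part (d).* Pass to a subsequence on which $\nu$ is bounded above. If $\tilde\theta$ were uniformly consistent, there would be $\epsilon_n\downarrow0$ with $\sup_\Theta P(\sigma_v|\tilde\theta-\theta|>\epsilon_n)\to0$.

Adding $j$ labeled samples changes $\nu$ to $n+j-d+dm/(N+j)$. This quantity diverges with $j$ and increases by at most one at each step. We can therefore choose $j$ so that the new value $\nu'$ lies in $[1/\epsilon_n,1/\epsilon_n+1]$.

In the enlarged problem, $\nu'\to\infty$. The estimator $\tilde\theta$, which ignores the new samples, has normalized error $o_p(\nu'^{-1/2})$ uniformly over $\Theta$. By (4), this contradicts (a) with $\ell(x)=\min(|x|,1)$. ∎

**Proof of Theorem 3.** Replacing $Z$ by $v$ preserves $\theta$, $\sigma_v$ and $\gamma^\top\Sigma\gamma$, so we may take $\beta=0$. Now $T_\rho={\rm tr}\,S_\rho^{-1}$. If $d\ge N$, this equals $n/(1+\rho)$. If $d<N$, then with $\lambda=\rho N/d$,

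$$
S_\rho^{-1}=\frac{I+\lambda(I-H_{\mathcal{II}})S_\rho^{-1}}{1+\lambda}.
$$

In both cases, Lemma S3 holds with $n_{\rm o}$ in place of $n_{\rm e}$, and $n/(1+\rho)\le n_{\rm o}(\rho)\le n$.

For the upper bounds, take $\mu=W\alpha$. It is spherically symmetric in the range of $H$, with $E\|\mu\|^2=N\rho_0\sigma_\varepsilon^2$, and it obeys the variance bound of Lemma S2(c). The vector $v_{\mathcal I}\sim N(0,\sigma_v^2I_n)$ is independent of $(W,\varepsilon)$, and $E\,{\rm tr}\,K=n$. These are the facts used in the proof of Theorem 1 and in the upper bounds of Theorem 2, which therefore apply with $Q=I_n$ and $\nu=n$.

For the lower bounds, keep only the first $d'=\min\{d,N-\lceil\sqrt N\rceil\}$ controls. Make the others independent standard normal variables with zero coefficients. If $d'<d$, then $d'/N\to1$, and (4) and (5) show that the values of $n_{\rm o}(\bar\rho)$ for $d$ and $d'$ are both $\{1+o(1)\}n/(1+\bar\rho)$. We may thus assume that $k=N-d\to\infty$.

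Repeat the proof of Lemma S4 with the new $s_n$ and with $B_{L+1}=0$. Then $\beta=0$, $R_{L+1}=I$ and $\hat g=v$. Only two estimates change. First, (S6) follows from (S5) and

$$v_{\mathcal I}^\top S_{\bar\rho}^{-1}v_{\mathcal I}=n_{\rm o}(\bar\rho)\{1+o_p(1)\}.$$

Second, the last term of (S4) has Frobenius norm $\theta^2\sqrt n=O_p(n^{-1/2})$. The lower bounds now follow as in Theorem 2. ∎
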